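# A Short Proof of Second-Order Optimality Conditions in Locally Lipschitz Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, direct proof of Constantin's primal second-order necessary condition for a strict local Pareto minimum of order two. The setting is the original one: a Banach space, locally Lipschitz objectives and active inequality constraints, continuous inactive constraints, and a nonzero critical direction satisfying the second-order Zangwill constraint qualification. The proof applies one estimate along parabolas to the largest increment of the objectives. It needs no covering theorem, no subsequences and no argument by contradiction, and it also yields the condition for weak minima. For strictly differentiable data, we add short proofs of the dual necessary conditions (in any Banach space, when the relevant second-order derivatives are less than $+\infty$) and of the dual sufficient conditions (in finite dimensions).

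**Keywords** Nonsmooth multiobjective optimization · Strict local Pareto minimum of order two · Second-order optimality conditions · Zangwill constraint qualification

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52

## 1 Introduction

Second-order optimality conditions can be formulated for functions that have no second derivative. For scalar problems with locally Lipschitz data, such conditions appear in [1,2]. For weak Pareto minima, Ivanov [3] treated continuously differentiable data under a second-order constraint qualification of Zangwill type, and Xiao et al. [4] passed to locally Lipschitz data.

Constantin [5] obtained the corresponding theory for strict local Pareto minima of order two. The main result is the primal necessary condition [5, Theorem 3.1], from which the dual necessary condition [5, Theorem 4.1] is derived. The primal condition is proved there by contradiction. A solution of the primal system is approximated by a sequence, and a covering theorem of Jiménez [6] is used to select one objective along a subsequence. Functions with negative first-order derivative are handled by further arguments by contradiction. The proofs for weak minima in [3,4] likewise use approximating sequences and separate cases for the objectives.

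The purpose of this paper is to prove the same theorem more simply. Two observations suffice.

First, we do not subtract the first-order term from the second-order difference quotient. A negative first-order derivative then just gives the value $-\infty$, so one inequality serves for all the objectives and active constraints.

Second, an upper limit commutes with a finite maximum. Hence no objective has to be selected, and the covering theorem and the subsequences disappear.

The ingredients are known. Parabolic difference quotients go back to Ben-Tal and Zowe [7]. The splitting of the increment in (3.4) and the classification of the constraints are used in [3–5]. The description of strict minima by the growth of a scalar function is standard; see [6,8]. Our contribution is the shorter argument. The only outside facts it uses are two basic properties of Clarke's derivatives, stated in Sect. 2.

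Section 2 fixes the notation. The main theorem is proved in Sect. 3. Sections 4 and 5 treat the dual necessary and the sufficient conditions, so that all four theorems of [5] are recovered.

## 2 Preliminaries

### 2.1 Notations and Definitions

Let $U$ be an open subset of a real Banach space $X$, let $K=\{1,\dots,p\}$ and $I=\{1,\dots,m\}$, and let $f_k,g_i:U\to\mathbb R$ for $k\in K$, $i\in I$. With $f=(f_1,\dots,f_p)$, the problem is

$$\text{Minimize } f(x)\ \text{ subject to }\ x\in D:=\{x\in U: g_i(x)\le 0,\ i\in I\}.\tag{P}$$

Fix $\bar x\in D$ and put $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$. Throughout the paper we assume:

**(S)** The functions $f_k$, $k\in K$, and $g_i$, $i\in I(\bar x)$, are Lipschitz near $\bar x$, and the other $g_i$ are continuous at $\bar x$.

Our conventions are $0\cdot(\pm\infty)=0$ and $\max\emptyset=-\infty$.

**Definition 2.1** (a) The point $\bar x$ is a *weak local Pareto minimum* if no $x\in D$ near $\bar x$ satisfies $f_k(x)<f_k(\bar x)$ for every $k\in K$.

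(b) [6] It is a *strict local Pareto minimum of order two* if there is $\alpha>0$ such that, for all $x\in D\setminus\{\bar x\}$ near $\bar x$, the set $f(x)+\mathbb R^p_+$ misses the open Euclidean ball with center $f(\bar x)$ and radius $\alpha\|x-\bar x\|^2$.

**Definition 2.2** For $F$ Lipschitz near $\bar x$, the derivatives of Clarke [9], Páles and Zeidan [10], and Ivanov [1] are, respectively,

$$F^\circ(\bar x;v):=\limsup_{(u,s)\to(\bar x,0^+)}\frac{F(u+sv)-F(u)}{s},$$

$$F^{\circ\circ}(\bar x;v):=\limsup_{t\to0^+}\frac{F(\bar x+tv)-F(\bar x)-tF^\circ(\bar x;v)}{t^2/2},$$

$$F''_-(\bar x;v):=\liminf_{(t,v')\to(0^+,v)}\frac{F(\bar x+tv')-F(\bar x)-tF^\circ(\bar x;v)}{t^2/2}.$$

The last two may equal $\pm\infty$. The function $F^\circ(\bar x;\cdot)$ is finite and continuous [9, Proposition 2.1.1].

A function $F$ is *strictly differentiable* at $\bar x$ if the first of these quotients converges to $\nabla F(\bar x)(v)$, uniformly for $v$ in compact sets, where $\nabla F(\bar x)$ is a continuous linear functional. Such an $F$ is Lipschitz near $\bar x$ [9, Proposition 2.2.1], and $F^\circ(\bar x;\cdot)=\nabla F(\bar x)$.

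A direction $v$ is *critical* if $f_k^\circ(\bar x;v)\le0$ for $k\in K$ and $g_i^\circ(\bar x;v)\le0$ for $i\in I(\bar x)$. Put

$$K(\bar x;v):=\{k\in K:f_k^\circ(\bar x;v)=0\},\qquad I(\bar x;v):=\{i\in I(\bar x):g_i^\circ(\bar x;v)=0\},$$

$$A(\bar x,v):=\{w\in X: g_i(\bar x+tv+\tfrac12t^2w)\le0\ \text{ for all } i\in I(\bar x;v)\text{ and all small }t>0\},$$

$$B(\bar x,v):=\{w\in X: g_i^\circ(\bar x;w)+g_i^{\circ\circ}(\bar x;v)\le0\ \text{ for all } i\in I(\bar x;v)\}.$$

The second-order Zangwill constraint qualification [3,4] in the direction $v$ is the inclusion

$$B(\bar x,v)\subseteq\operatorname{cl}A(\bar x,v).\tag{ZSCQ}$$

### 2.2 Minima and Growth

Let $h(x):=\max_{k\in K}\,[f_k(x)-f_k(\bar x)]$. For $\beta\ge0$, consider the condition

$$h(x)\ge\beta\|x-\bar x\|^2\quad\text{for all }x\in D\text{ near }\bar x.\tag{2.1}$$

With $\beta=0$, this is Definition 2.1(a).

Definition 2.1(b) says that the distance from $f(\bar x)$ to $f(x)+\mathbb R^p_+$ is at least $\alpha\|x-\bar x\|^2$. This distance is the norm of the positive part of $f(x)-f(\bar x)$, so it lies between $\max\{h(x),0\}$ and $\sqrt p\,\max\{h(x),0\}$. Hence $\bar x$ is a strict local Pareto minimum of order two if and only if (2.1) holds for some $\beta>0$.

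## 3 Primal Necessary Conditions

Part (a) of the next theorem is the main result, Theorem 3.1, of [5]. Part (b) is [5, Theorem 3.2]; see also [4].

**Theorem 3.1** *Assume (S), and let $v$ be a critical direction satisfying (ZSCQ).*

*(a) If $\bar x$ is a strict local Pareto minimum of order two for (P) and $v\neq0$, then no $w\in X$ solves*

$$\begin{cases}f_k^\circ(\bar x;w)+f_k^{\circ\circ}(\bar x;v)\le0,&k\in K(\bar x;v),\\ g_i^\circ(\bar x;w)+g_i^{\circ\circ}(\bar x;v)\le0,&i\in I(\bar x;v).\end{cases}\tag{3.1}$$

*(b) If $\bar x$ is a weak local Pareto minimum for (P), then no $w\in X$ solves (3.1) with all the inequalities of the first line strict.*

*More precisely, if (2.1) holds with $\beta\ge0$, then*

$$\varphi(w):=\max_{k\in K(\bar x;v)}\big[f_k^\circ(\bar x;w)+f_k^{\circ\circ}(\bar x;v)\big]\ \ge\ 2\beta\|v\|^2\quad\text{for all }w\in B(\bar x,v).\tag{3.2}$$

*Proof* By Sect. 2.2, both (a) and (b) follow from (3.2). For $F$ Lipschitz near $\bar x$, write

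$$x_t(w):=\bar x+tv+\tfrac12t^2w,\qquad QF(w):=\limsup_{t\to0^+}\frac{F(x_t(w))-F(\bar x)}{t^2/2}.$$

The definitions give

$$QF(0)=F^{\circ\circ}(\bar x;v)\ \text{ if }F^\circ(\bar x;v)=0,\qquad QF(0)=-\infty\ \text{ if }F^\circ(\bar x;v)<0,\tag{3.3}$$

since in the second case $F(\bar x+tv)-F(\bar x)\le\frac t2F^\circ(\bar x;v)$ for small $t>0$. With $u=\bar x+tv$ and $s=t^2/2$, we also have

$$QF(w)=\limsup_{t\to0^+}\left[\frac{F(u+sw)-F(u)}{s}+\frac{F(u)-F(\bar x)}{s}\right]\le F^\circ(\bar x;w)+QF(0).\tag{3.4}$$

Let $w\in A(\bar x,v)$. Then $x_t(w)\in D$ for small $t>0$. Indeed, the constraints in $I(\bar x;v)$ hold by the choice of $w$, the other active ones because $Qg_i(w)=-\infty$, and the inactive ones by continuity. Since $\|x_t(w)-\bar x\|/t\to\|v\|$, relations (2.1), (3.3) and (3.4) yield

$$2\beta\|v\|^2\ \le\ Qh(w)\ =\ \max_{k\in K}Qf_k(w)\ \le\ \varphi(w).\tag{3.5}$$

The function $\varphi$ is real-valued and continuous, or else identically $+\infty$ or $-\infty$. So $\varphi\ge2\beta\|v\|^2$ on $\operatorname{cl}A(\bar x,v)$, which contains $B(\bar x,v)$. $\square$

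**Remark 3.1** The proof allows infinite second-order derivatives and empty index sets. The sum on the right of (3.4) is always defined because $F^\circ(\bar x;w)$ is finite. If $K(\bar x;v)=\emptyset$, then $\varphi\equiv-\infty$, and (3.2) says that $B(\bar x,v)$ is empty.

**Remark 3.2** Only the first inequality in (3.5) depends on the choice of $w$. It also holds whenever $x_{t_n}(w_n)\in D$ for some $t_n\to0^+$ and $w_n\to w$, because $h$ is Lipschitz near $\bar x$ and so $h(x_{t_n}(w_n))-h(x_{t_n}(w))=o(t_n^2)$. Thus, in (a) and (b), (ZSCQ) may be replaced by the requirement that every solution of (3.1) admit such sequences. This is the weak Abadie second-order regularity condition of [4]. We claim no novelty for this relaxation. Abadie-type conditions for minima of order two are studied in [11], whose proofs we have not been able to compare with ours.

**Example 3.1** On $\mathbb R^2$, take $f_1(x)=x_1^2+x_2$, $f_2(x)=x_1^2-x_2$, $g_1(x)=|x_2|-x_1$ and $\bar x=0$. Neither objective has a local minimum on $D$ at $\bar x$, but $h(x)=x_1^2+|x_2|$ satisfies (2.1) with $\beta=1$. The direction $v=(1,0)$ is critical, and (ZSCQ) holds because $I(\bar x;v)=\emptyset$. Here $\varphi(w)=2+|w_2|$, so the bound in (3.2) is attained.

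## 4 Dual Necessary Conditions

The multipliers in [5] come from linear programming duality. We use instead the affine form of Farkas' lemma. For completeness we include its well-known inductive proof; compare Bartl [12].

**Lemma 4.1** *Let $\ell_1,\dots,\ell_n$ be real affine functions on a nonempty real affine space. If the inequalities $\ell_j\le0$ have no common solution, then $\sum_j\nu_j\ell_j\equiv1$ for some $\nu_j\ge0$.*

*Proof* We use induction on $n$, the case $n=0$ being vacuous. We may assume that some $z$ solves the first $n-1$ inequalities, since otherwise the induction hypothesis applies to them. Then $\ell_n(z)>0$, and we are done if $\ell_n$ is constant.

Otherwise, the first $n-1$ inequalities have no solution on the hyperplane $H=\{\ell_n=0\}$. By induction, a nonnegative combination $\ell$ of $\ell_1,\dots,\ell_{n-1}$ equals $1$ on $H$. Hence $1-\ell=\nu_n\ell_n$ for some real $\nu_n$. Evaluation at $z$ gives $\nu_n>0$. $\square$

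The following is [5, Theorem 4.1], without the restriction to finite dimensions.

**Theorem 4.1** *Assume (S), with $f_k$, $k\in K$, and $g_i$, $i\in I(\bar x)$, strictly differentiable at $\bar x$. Let $\bar x$ be a strict local Pareto minimum of order two for (P). Let $v\ne0$ be a critical direction satisfying (ZSCQ) and*

$$f_k^{\circ\circ}(\bar x;v)<\infty\ \ (k\in K(\bar x;v)),\qquad g_i^{\circ\circ}(\bar x;v)<\infty\ \ (i\in I(\bar x;v)).\tag{H$_1$}$$

*Then there are multipliers $\lambda_k\ge0$, $k\in K$, and $\mu_i\ge0$, $i\in I$, not all zero, such that $\mu_ig_i(\bar x)=0$ for $i\in I$ and*

$$\sum_{k\in K}\lambda_k\nabla f_k(\bar x)+\sum_{i\in I(\bar x)}\mu_i\nabla g_i(\bar x)=0,\tag{4.1}$$

$$\lambda_k\nabla f_k(\bar x)(v)=0\ \ (k\in K),\qquad\mu_i\nabla g_i(\bar x)(v)=0\ \ (i\in I(\bar x)),\tag{4.2}$$

$$\sum_{k\in K}\lambda_kf_k^{\circ\circ}(\bar x;v)+\sum_{i\in I(\bar x)}\mu_ig_i^{\circ\circ}(\bar x;v)>0.\tag{4.3}$$

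*If also $B(\bar x,v)\ne\emptyset$, which is hypothesis (H$_2$) of [5], then some $\lambda_k$ is positive.*

*Proof* By (H$_1$), each left-hand side in (3.1) is either a real affine function of $w$ or identically $-\infty$. By Theorem 3.1(a), the affine inequalities have no common solution. Apply Lemma 4.1 to them, and give every other index the multiplier $0$. Then, for all $w\in X$,

$$\sum_{k\in K}\lambda_k\big[\nabla f_k(\bar x)(w)+f_k^{\circ\circ}(\bar x;v)\big]+\sum_{i\in I(\bar x)}\mu_i\big[\nabla g_i(\bar x)(w)+g_i^{\circ\circ}(\bar x;v)\big]=1.$$

The linear part of this identity is (4.1). Its constant part gives (4.3) and shows that the multipliers are not all zero. They vanish outside $K(\bar x;v)$ and $I(\bar x;v)$, which gives (4.2) and $\mu_ig_i(\bar x)=0$. Finally, at a point $w\in B(\bar x,v)$ the second sum is nonpositive, so the first is positive. $\square$

## 5 Sufficient Conditions

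Let $T_{\bar x}D$ be the contingent cone, consisting of those $v$ for which $\bar x+t_nv_n\in D$ for some $t_n\to0^+$ and $v_n\to v$. The next statement contains [5, Theorem 5.1]. That theorem also assumes $\lambda\ne0$ and that certain upper second-order derivatives are less than $+\infty$; we need neither assumption.

**Theorem 5.1** *Let $X$ be finite-dimensional. Assume (S), with $f_k$, $k\in K$, and $g_i$, $i\in I(\bar x)$, strictly differentiable at $\bar x$. Suppose that for each nonzero critical direction $v\in T_{\bar x}D$ there are nonnegative multipliers satisfying (4.1) for which the sum*

$$\sum_{k\in K}\lambda_k(f_k)''_-(\bar x;v)+\sum_{i\in I(\bar x)}\mu_i(g_i)''_-(\bar x;v)\tag{5.1}$$

*is defined and positive. Then $\bar x$ is a strict local Pareto minimum of order two for (P).*

*Proof* Otherwise, by Sect. 2.2, there are points $x_n=\bar x+t_nv_n\in D$ with $t_n\to0^+$, $\|v_n\|=1$ and $h(x_n)<t_n^2/n$. We may assume that $v_n\to v$. Every objective or active constraint $F$ satisfies

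$$F(x_n)-F(\bar x)\le t_n^2/n.\tag{5.2}$$

Dividing by $t_n$ and letting $n\to\infty$ gives $\nabla F(\bar x)(v)\le0$. Thus $v$ is a nonzero critical direction in $T_{\bar x}D$, and we take multipliers for it.

Evaluated at $v$, the left-hand side of (4.1) is a vanishing sum of nonpositive terms. So each $F$ with a positive multiplier has $\nabla F(\bar x)(v)=0$, and then $F''_-(\bar x;v)\le0$ by (5.2). Hence the sum (5.1) is not positive, a contradiction. $\square$

## 6 Conclusions

Under the original hypotheses, the primal necessary conditions of [5] for strict minima of order two and for weak minima both follow from the chain of inequalities (3.5). That chain also bounds the second-order expression from below in terms of the growth constant. For strictly differentiable data satisfying (H$_1$), the dual necessary conditions are read off from one affine identity, in any Banach space. In finite dimensions, the sufficient conditions follow from the same growth condition (2.1).
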